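\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\title{Exact Worst-Case Ground State Energy\\ of Highly Overcomplete Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned dictionary fits its training signals to some extent even when they have no sparse structure. We determine the accuracy that can be reached on every training set, in the limit where the dictionary is highly overcomplete, the number of signals is proportional to the number of atoms, and the total number of non-zero coefficients is at its critical scale. The logarithm of the overcompleteness may grow as a small power of the dimension. The worst-case relative error is the root of a binary relative entropy equation. A randomized polynomial-time algorithm attains this error on every input, and on Gaussian noise no factorization does asymptotically better. The result replaces the replica symmetric estimate of the optimal cost for structureless data in this limit. It also gives a necessary sample size for $\ell_0$ dictionary learning to recover a planted sparsity pattern in noise.
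\end{abstract}

\section{Introduction}

Images, sounds and many other signals are processed by writing them as combinations of a few elementary patterns. When the patterns are not known beforehand, they are fitted to examples. This is {\em dictionary learning (DL)} \cite{OF,KSVD}. Given an $M\times P$ matrix $Y$ whose columns are training signals, one seeks an $M\times N$ dictionary $D$ and a sparse $N\times P$ matrix $X$ with $Y\approx DX$. The columns of $D$ are called atoms.

A good fit is evidence of structure only if it could not have been obtained without structure. It is therefore a basic question how well DL fits arbitrary data, and pure noise in particular. For low-rank approximation the singular value decomposition answers this question. For DL the optimization is NP-hard \cite{Tillmann}, and the continuous freedom in $D$ interacts with the combinatorial freedom in the support of $X$.

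The question is central to the work of Sakata and Kabashima \cite{SK}. Their replica calculation for planted data produced two solutions. The {\em success} solution is the planted one and has zero cost. The {\em failure} solution has no overlap with it, and depends on the data only through their variance. They identified the critical sample size with the point where the cost of the failure solution becomes positive. They also observed that their replica symmetric (RS) solutions are unstable, and left their correction and the effect of noise for future research. Later theory has concentrated on Bayesian inference \cite{KKMSZ}, where the simplest replica approximation was also found to be inexact \cite{MKMZ,BM}.

The closest results on approximation concern different settings. For a fixed random dictionary, the optimal error was studied by the replica method in \cite{NOOK}, and sparse regression codes are known to attain Shannon's Gaussian rate-distortion function efficiently \cite{VST}. For a learned dictionary, Sitharam, Tarifi and Wang \cite{STW} counted the atoms needed to represent generic data exactly. Bhaskara and Tai \cite{BT} gave a greedy algorithm that competes with any factorization having bounded coefficients, at the price of enlarging both the dictionary and the sparsity by polynomial factors. To our knowledge, the optimal error has not been determined, for worst-case or for Gaussian data, when $P$ is proportional to $N$.

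In this Letter we determine both in the limit $N/M\to\infty$, under the scaling (\ref{regime}) below. They coincide, they have a closed form, and they are attained in polynomial time with the prescribed $N$ and the prescribed total number of non-zero coefficients. The replica method is not used in the proofs.

\section{Problem setting}

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $|\cdot|$ for the Euclidean norm and $\|X\|_0$ for the number of non-zero entries. For $Y\ne0$, define the ground state energy
\begin{equation}
\mathcal E(Y)=\inf\left\{\frac{\|Y-DX\|^2}{\|Y\|^2}\;:\;D\in\R^{M\times N},\ X\in\R^{N\times P},\ \|X\|_0\le K\right\}.
\label{energy}
\end{equation}
This is the learning strategy of \cite{SK}, with $K=NP\theta$. The equality constraints $\|D\|^2=MN$ and $\|X\|_0=K$ imposed there do not change the infimum, since one can rescale the factors and perturb them slightly. Note that $K$ is a total budget, shared among the signals.

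Put $\alpha=M/N$ and $L=\ln(N/M)$. We consider any sequence of sizes with
\begin{equation}
L\to\infty,\qquad L=O(M^{1/10}),\qquad \frac PN\to\gamma\in(1,\infty),\qquad \frac{2KL}{MP}\to r\in(0,\infty).
\label{regime}
\end{equation}
Thus a signal uses about $rM/(2\ln(N/M))$ atoms on average, which is the usual scale of compressed sensing. The regime includes $N=M^c$ for every $c>1$. It also includes the proportional limit of \cite{SK} followed by $\alpha\to0$.

The parameter $r$ already appears in \cite{SK}. The effective degree of freedom of the failure solution is
$\theta^{\rm F}_{\rm eff}=\theta+\sqrt{2/\pi}\,v e^{-v^2/2}$, where a standard Gaussian exceeds $v$ in absolute value with probability $\theta$. Since $\theta^{\rm F}_{\rm eff}\sim2\theta\ln(1/\theta)$ as $\theta\to0$, we have $r=\lim\theta^{\rm F}_{\rm eff}/\alpha$.

Algorithms work in real arithmetic and may diagonalize symmetric matrices and sample from finite distributions. ``With high probability'' means with probability tending to one.

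\section{Statistical mechanics approach}

Let $p=1-1/\gamma$, and let $\eps_*=\eps_*(\gamma,r)$ be the unique root in $(0,p)$ of
\begin{equation}
\kl(p\|\eps)\equiv p\ln\frac p\eps+(1-p)\ln\frac{1-p}{1-\eps}=r .
\label{law}
\end{equation}

\begin{theorem}\label{main}
Assume (\ref{regime}) and fix $\delta>0$.
\begin{enumerate}
\item[(a)] There is a randomized polynomial-time algorithm that, for every $Y\in\R^{M\times P}$, returns $D$ and $X$ with
\[
\|X\|_0\le K,\qquad \|Y-DX\|^2\le(\eps_*+\delta)\|Y\|^2 ,
\]
with high probability, uniformly in $Y$.
\item[(b)] If $Z$ has independent standard Gaussian entries, then $\Pr\{\mathcal E(Z)<\eps_*-\delta\}\le e^{-cMP}$ for some $c>0$ and all large sizes.
\end{enumerate}
Consequently $\sup_{Y\ne0}\mathcal E(Y)\to\eps_*$, and $\mathcal E(Z)\to\eps_*$ in probability.
\end{theorem}

Equation (\ref{law}) is a balance between energy and entropy, as in the random energy model. Its right side measures the number of sparsity patterns. Its left side measures how unlikely one pattern is to give the error $\eps$, after all continuous variables have been optimized. The following lemma supplies this probability. It places no restriction on the norms or the conditioning of the factors.

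\begin{lemma}\label{onepattern}
Assume (\ref{regime}) and fix $\eps\in(0,p)$. Let $S$ be a set of at most $2K$ positions in an $N\times P$ matrix, and let $A\in\R^{M\times P}$ be deterministic. The probability that
\begin{equation}
\|Z+A-DX\|^2\le\eps\|Z\|^2
\label{event}
\end{equation}
for some $D$ and some $X$ supported in $S$ is at most $\exp\{-\frac{MP}2(\kl(p\|\eps)-o(1))\}$, uniformly in $S$ and $A$.
\end{lemma}

The proof is in Appendix A.

\begin{proof}[Proof of Theorem \ref{main}(b)]
We may assume $\delta<\eps_*$. The number of sets of $K$ positions is at most
\[
(eNP/K)^K=\exp\{\tfrac{MP}2(r+o(1))\},
\]
because $\ln(NP/K)=L+\ln L+O(1)$. Apply Lemma \ref{onepattern} with $A=0$ and $\eps=\eps_*-\delta$, for which $\kl(p\|\eps)>r$, and sum over these sets.
\end{proof}

The harder part is (a). It says that this annealed bound is attained for every $Y$, although the data then supply no randomness. We give the construction after discussing the formula.

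\section{Physical implications}

Equation (\ref{law}) can be rewritten as
\[
\eps_*=p\,e^{-r/p}\left(\frac{1-p}{1-\eps_*}\right)^{(1-p)/p}.
\]
As $\gamma\to\infty$, $\eps_*\to e^{-r}$. This is Shannon's distortion at $r/2$ nats per entry, so with many samples nothing is gained over a fixed random dictionary. As $r\to0$, $\eps_*\to1-1/\gamma$, the error obtained by storing $N$ of the signals as atoms. As $\gamma\to1$,
\begin{equation}
\eps_*\sim p\,e^{-1-r/p}.
\label{singular}
\end{equation}
The energy therefore vanishes at $\gamma=1$ with an essential singularity.

We compare this with the RS prediction. Setting the overlaps to zero in eq.~(3) of \cite{SK}, eliminating the other variables and dividing by the cost of $X=0$ gives
\[
\eps_{\rm RS}=\max\bigl\{0,\;1-(\gamma^{-1/2}+r^{1/2})^2\bigr\}.
\]
For $r<1$ this becomes positive at their critical ratio $\gamma_{\rm F}=(1-\sqrt r)^{-2}$. For $r\ge1$ it vanishes at every $\gamma$, and $r=1$ is the boundary $\alpha=\theta_{\rm eff}^{\rm F}$ of their phase diagram.

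In contrast, $\eps_*$ is positive and analytic for all $\gamma>1$ and $r>0$. In the limit (\ref{regime}), the true energy of Gaussian data thus has no transition at either line. The discrepancy can be large. At $\gamma=4$ and $r=0.2$, one finds $\eps_{\rm RS}\approx0.10$ and $\eps_*\approx0.44$, while $e^{-r}\approx0.82$.

Sakata and Kabashima expected the RS calculation to underestimate the energy of the failure solution. For Gaussian data in our limit, this is correct. Relative entropy dominates the squared Hellinger distance, so
$r>(\sqrt{1-\eps_*}-\gamma^{-1/2})^2$, which gives $\eps_*>\eps_{\rm RS}$.

Theorem \ref{main} also provides a baseline for a trained model in the regime (\ref{regime}). An error that exceeds $\eps_*$ by a fixed amount is suboptimal, whatever the data are. An error that falls below $\eps_*$ by a fixed amount is exponentially unlikely on Gaussian noise, whatever the algorithm is.

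\section{Actual solutions}

We build $X$ one row at a time, as in the greedy method of \cite{BT}, and refit the whole dictionary by least squares. To reach $\eps_*$, each row must obtain the sharp gain for its number of non-zero entries, and the budget must be divided unequally among the rows. Put
\[
\varphi(t)=t-1-\ln t .
\]

\begin{lemma}\label{onerow}
Assume (\ref{regime}). Fix $T>1$ and $\kappa>\varphi(T)$, and let $s=\lfloor\kappa M/(2L)\rfloor$. Let $\Pi$ be an orthogonal projection on $\R^P$ of rank $\nu\ge pP/2$, and let $W=W\Pi$ be a non-zero $M\times P$ matrix. For all large sizes, uniformly in $W$ and $\Pi$, a randomized polynomial-time algorithm finds with probability at least $1-e^{-cP}$ a vector $x$ such that
\[
\|x\|_0\le s,\qquad \Pi x\ne0,\qquad \frac{|Wx|^2}{|\Pi x|^2}\ge T\,\frac{\|W\|^2}{\nu}.
\]
\end{lemma}

A random direction in the range of $\Pi$ captures the energy $\|W\|^2/\nu$ on average. The lemma says that a sparse vector can always capture $T$ times as much. It is proved in Appendices B and C.

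\begin{proof}[Proof of Theorem \ref{main}(a)]
Fix $\eps$ with $\eps_*<\eps<\min(p,\eps_*+\delta)$. Put $t_0=\gamma(1-\eps)>1$ and
\[
t(y)=\frac{t_0(1-y)}{1-t_0y},\qquad 0\le y\le1/\gamma .
\]
This function is continuous and greater than one. Differentiation gives
$\frac{d}{dy}\kl(y\|t_0y)=\varphi(t(y))$. Hence
\begin{equation}
\int_0^{1/\gamma}\frac{t(y)}{1-y}\,dy=\ln\frac1\eps,\qquad
\int_0^{1/\gamma}\varphi(t(y))\,dy=\kl(p\|\eps)<r .
\label{integrals}
\end{equation}
Choose step functions with finitely many steps such that $T(y)>t(y)$, $\kappa(y)>\varphi(T(y))$ and $\int_0^{1/\gamma}\kappa<r$.

Suppose that $j<N$ rows have been chosen. Let $\Pi_j$ project onto the orthogonal complement of their span, and put $W_j=Y\Pi_j$. If $W_j=0$, fill the remaining rows with zeros. Otherwise take as the next row the vector $x$ given by Lemma \ref{onerow} for $W_j$ and $\Pi_j$, with the parameters $T(y_j)$ and $\kappa(y_j)$ at $y_j=j/(\gamma N)$. Each such step lowers the rank of the projection by one, and
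\[
\|W_{j+1}\|^2=\|W_j\|^2-\frac{|W_jx|^2}{|\Pi_jx|^2}\le\Bigl(1-\frac{T(y_j)}{P-j}\Bigr)\|W_j\|^2 .
\]
All steps succeed with high probability. Let $D=YX^+$ be the least squares dictionary. Then $Y-DX$ is the final residual, and (\ref{integrals}) gives, for large sizes,
\[
\frac{\|Y-DX\|^2}{\|Y\|^2}\le\exp\Bigl\{-\int_0^{1/\gamma}\frac{T(y)}{1-y}\,dy+o(1)\Bigr\}\le\eps .
\]
The number of non-zero entries is at most $\frac{MP}{2L}\bigl(\int_0^{1/\gamma}\kappa+o(1)\bigr)\le K$.
\end{proof}

We now return to planted data. The energy $\eps_*$ can be reached there by solutions that recover none of the planted rows.

\begin{corollary}[failure solutions]
Assume (\ref{regime}). Let $X^0\in\R^{N\times P}$ have independent entries that are standard Gaussian with probability $\rho$ and zero otherwise, where $\rho P/\ln N\to\infty$. Let $Y\ne0$ depend on $X^0$ in any way. For each $\delta>0$, with high probability there is a factorization with $\|X\|_0\le K$ and relative error at most $\eps_*+\delta$, such that $|\ip{x}{x^0}|\le\delta|x||x^0|$ for all rows $x$ of $X$ and $x^0$ of $X^0$.
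\end{corollary}

\begin{proof}
Fix an integer $J>\delta^{-2}$ and split the columns into $J$ nearly equal blocks. Give each block its own $\lfloor N/J\rfloor$ atoms and $\lfloor K/J\rfloor$ non-zero entries. Each block satisfies (\ref{regime}) with the same $\gamma$ and $r$, so Theorem \ref{main}(a) applies to it. Every resulting row is supported in one block. By Bernstein's inequality and a union bound, every row of $X^0$ has a fraction $1/J+o(1)$ of its squared norm in each block. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

With noise, the planted solution has positive energy, which can be compared with $\eps_*$.

\begin{corollary}[noisy learning]\label{noisy}
Assume (\ref{regime}) and fix $0<\sigma<1$. Let $Y=D^0X^0+\sigma Z$, where $Z$ is standard Gaussian and $D^0,X^0$ are deterministic with $\|X^0\|_0\le K$, ${\rm rank}\,X^0=N$ and $\|D^0X^0\|^2=(1-\sigma^2)MP$. The best fit with $X=X^0$ has relative error tending to $\sigma^2p$ in probability. If
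\begin{equation}
\kl(p\|\sigma^2p)<r ,
\label{crossing}
\end{equation}
then there is $\delta>0$ such that the following holds with high probability. Every factorization with at most $\delta K$ non-zero entries outside the support of $X^0$ has relative error greater than $\eps_*+\delta$. In particular, none of them minimizes (\ref{energy}).
\end{corollary}

\begin{proof}
Both $\|Y\|^2$ and $\|Z\|^2$ are $(1+o(1))MP$ with high probability. The residual for $X=X^0$ is the projection of $\sigma Z$ onto a subspace of dimension $M(P-N)$, which proves the first claim.

Condition (\ref{crossing}) says that $\eps_*<\sigma^2p$. Choose $\delta\in(0,1)$ so small that $\eps=(\eps_*+2\delta)/\sigma^2<p$ and $\delta r<\kl(p\|\eps)$. On the event above, a factorization with relative error at most $\eps_*+\delta$ satisfies (\ref{event}) with $A=D^0X^0/\sigma$, after $D$ is rescaled. There are at most $\exp\{\frac{MP}2(\delta r+o(1))\}$ ways to add $\lfloor\delta K\rfloor$ positions to the support of $X^0$. Lemma \ref{onepattern} and a union bound exclude them all. The last sentence follows from Theorem \ref{main}(a).
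\end{proof}

The function $p\mapsto\kl(p\|\sigma^2p)$ is convex and increases from $0$ to $\ln\sigma^{-2}$. If $r<\ln\sigma^{-2}$, it equals $r$ at a unique sample ratio $\gamma_\sigma$, and the strategy (\ref{energy}) cannot recover the planted support when $\gamma<\gamma_\sigma$. For $\gamma>\gamma_\sigma$, the planted fit is better than every fit to pure noise. If $r\ge\ln\sigma^{-2}$, support recovery by this strategy fails at every finite $\gamma>1$.

\section{Summary and discussion}

We have determined the worst-case optimal error of DL in the highly overcomplete limit (\ref{regime}). It is the root of $\kl(1-1/\gamma\,\|\,\eps)=r$, Gaussian noise is an asymptotically worst input, and the value is reached in polynomial time. On Gaussian noise, this NP-hard optimization can therefore be solved efficiently to any fixed accuracy in the relative error.

The results have three limitations. First, they do not give the energy at fixed $\alpha>0$. The entropy count has relative corrections of order $(\ln L)/L$, so convergence may be slow. Second, the algorithm uses the total budget of \cite{SK} and does not bound the number of atoms used by each signal. Third, for planted data we proved that uncorrelated solutions reach $\eps_*$, but not that they cannot go lower. Accordingly, $\gamma\ge\gamma_\sigma$ is only shown to be necessary for support recovery. Whether $\gamma>\gamma_\sigma$ is sufficient for random planted factors with coefficients of equal magnitude remains open.

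\section{Appendix A: Proof of Lemma \ref{onepattern}}

We use the method of moments in the symmetric subspace, which is described in \cite{Harrow}.

We may assume that $M$ is even. Indeed, (\ref{event}) says that a sum of $M$ terms, one for each row, is non-positive. This remains true when the largest term is deleted, and a union bound over the deleted row costs only a factor $M$.

Combine the rows in pairs as real and imaginary parts. Then $Z$ and $A$ become vectors in $\mathbb C^n$ with $n=MP/2$, and $D$ becomes a complex matrix with $n_0=MN/2$ entries. The product $DX$ keeps its form. The vector $z=Z/\|Z\|$ is uniform on the unit sphere of $\mathbb C^n$.

Put $m=\lfloor n(p-\eps)/\eps\rfloor$. Let $\mathcal H\subset{\rm Sym}^m(\mathbb C^n)$ be the span of all tensors $(DX-A)^{\otimes m}$ with $X$ supported in $S$. Expand such a tensor as a polynomial in the entries of $D$ and $X$. Every monomial has the same degree in $D$ as in $X$, and this degree is at most $m$. The space $\mathcal H$ lies in the span of the coefficients, so
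\[
\dim\mathcal H\le\binom{|S|+m}{m}\binom{n_0+m-1}{m}.
\]

If (\ref{event}) holds, then $v=DX-A$ is non-zero and $|\ip zv|^2\ge(1-\eps)|v|^2$. The projection of $z^{\otimes m}$ onto $\mathcal H$ then has squared norm at least $(1-\eps)^m$. On the other hand, $\E\,z^{\otimes m}(z^{\otimes m})^*$ is a multiple of the identity on ${\rm Sym}^m(\mathbb C^n)$, by unitary invariance and Schur's lemma. The expected squared norm of the projection is therefore $\dim\mathcal H/\binom{n+m-1}m$. By Markov's inequality, the probability in question is at most
\[
\binom{|S|+m}{m}\prod_{i=0}^{m-1}\frac{n_0+i}{(1-\eps)(n+i)} .
\]
The binomial coefficient is $e^{o(n)}$, because $|S|=o(n)$ and $m=O(n)$. Since $n_0/n\to1-p$, the logarithm of the product is
\[
n\int_0^{p/\eps-1}\ln\frac{1-p+y}{(1-\eps)(1+y)}\,dy+o(n)=-n\,\kl(p\|\eps)+o(n).
\]
This proves the lemma.\qed

\section{Appendix B: Proof of Lemma \ref{onerow}}

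We reduce the lemma to a statement about unit vectors $v_1,\dots,v_n\in\R^M$. Let $\Phi(g)$ denote the sum of the $s$ largest numbers among $\ip g{v_l}^2$, $1\le l\le n$.

\begin{lemma}\label{core}
Fix $T>1$ and $\kappa>\varphi(T)$. Suppose that $L\to\infty$, $L=O(M^{1/10})$, $\ln(n/M)=L+O(1)$ and $2sL/M\to\kappa$. For all large sizes and all unit vectors $v_1,\dots,v_n\in\R^M$, a randomized polynomial-time algorithm finds a unit vector $g$ with $\Phi(g)\ge T$, with probability at least $1-e^{-n}$.
\end{lemma}

This is proved in Appendix C. The function $\varphi$ is the $\chi^2$ large deviation exponent that also appears in the upper bounds on restricted isometry constants of Gaussian matrices \cite{BCT,BaT}. Here we need a constructive bound in the opposite direction.

We also use a theorem of Bourgain and Tzafriri \cite{BoT}, in the algorithmic form of Youssef \cite[Proposition 5.1]{Youssef}. If a symmetric $k\times k$ matrix has zero diagonal and operator norm at most one, and $0<\lambda<1$, then it has a principal submatrix of order at least $(\sqrt2-1)^4\lambda^2k/2$ with operator norm at most $\lambda$. Such a submatrix can be found in polynomial time.

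Normalize $W$ so that $\|W\|^2=\nu=\sum_l\Pi_{ll}$, and denote its columns by $w_l$. If some $|w_l|^2\ge T$, take $x$ to be the $l$th coordinate vector. Otherwise choose $T'>T$ with $\varphi(T')<\kappa$, and put $\eta=1-T/T'$ and $\lambda=\eta p/4$. Let
\[
A_0=\{l:\ |w_l|^2\ge(1-\eta)\Pi_{ll}+\lambda\}.
\]
Then $\sum_{l\in A_0}|w_l|^2\ge\eta\nu-\lambda P\ge\lambda P$, so $|A_0|\ge\lambda P/T$.

The off-diagonal part of $\Pi$ has operator norm at most one, being the difference of two matrices between $0$ and $I$. The cited theorem gives $A_1\subset A_0$, with $|A_1|\ge cP$, on which this norm is at most $\lambda$. Every $x$ supported in $A_1$ then satisfies
\begin{equation}
(1-\eta)|\Pi x|^2\le\sum_l\bigl((1-\eta)\Pi_{ll}+\lambda\bigr)x_l^2\le\sum_l|w_l|^2x_l^2 .
\label{paved}
\end{equation}

Apply Lemma \ref{core}, with $T'$ in place of $T$, to the vectors $v_l=w_l/|w_l|$, $l\in A_1$. Set $x_l=\ip g{v_l}/|w_l|$ on the $s$ indices that define $\Phi(g)$, and $x_l=0$ elsewhere. The right side of (\ref{paved}) equals $\Phi(g)$, and $|Wx|\ge\ip g{Wx}=\Phi(g)$. Hence
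\[
|Wx|^2\ge T'\Phi(g)\ge T'(1-\eta)|\Pi x|^2=T|\Pi x|^2 .
\]
Finally $\Pi x\ne0$, because $W\Pi x=Wx\ne0$.\qed

\section{Appendix C: Proof of Lemma \ref{core}}

We grow $g$ in $s$ steps. Each step adds a vector that has an unusually large correlation with the current $g$. This resembles the incremental search for large submatrices in \cite{GL}, and the unequal step sizes resemble the power allocation of sparse superposition codes \cite{JB}. Those analyses rely on independent Gaussian entries. For arbitrary vectors, we instead sample from weights that evolve as martingales, and show that their relevant moments hardly change.

Below, $c$ and $C$ are positive constants independent of the sizes and of the vectors. All $o(1)$ terms are uniform in the vectors and in the indices. We often use $s\asymp M/L$. We write $[x]_h=\max(-h,\min(x,h))$ and put $\mu=L^{-2}$. For large sizes, $\mu\ge\sqrt{T/s}$.

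\paragraph{Step sizes.}
Let $t>T$ solve $\varphi(t)=\kappa$, and define $\psi:[0,1]\to[1,t]$ by $\varphi(\psi(x))=\kappa x$. Then $\psi'(1-1/\psi)=\kappa$. The function $B=(1-1/\psi)/(1-1/t)$ increases from $0$ to $1$ and satisfies
\[
\int_0^1\bigl(\sqrt{B'}+\sqrt{\kappa B}\bigr)^2dx=\int_0^1\frac{\psi'}{1-1/t}\,dx=t>T .
\]
Approximate $\sqrt{B'}$ in $L^2$ by a continuous piecewise linear function $b\ge0$ with $\int_0^1b^2=1$, and redefine $B(x)=\int_0^xb^2$. This changes $\sqrt B$ uniformly by at most the $L^2$ error. We may therefore fix $b$, $\eta\in(0,1/4)$ and $\delta>0$ such that
\begin{equation}
\int_0^1\Bigl(b+(1-2\eta)\frac{\sqrt\kappa\,B}{\sqrt{B+\eta}}\Bigr)^2dx=(\sqrt T+3\delta)^2 .
\label{profile}
\end{equation}
For $1\le\tau\le s$ put
\[
b_\tau=\frac{b(\tau/s)}{\sqrt s},\qquad B_\tau=\sum_{j<\tau}b_j^2,\qquad
c_\tau=(1-2\eta)\sqrt{\frac{2L}{M(B_\tau+\eta)}},\qquad a_\tau=b_\tau+c_\tau B_\tau .
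\]
Then $b_\tau,c_\tau,a_\tau\le C/\sqrt s$ and $\sum_\tau b_\tau^2\to1$. By (\ref{profile}), the vector $a=(a_\tau)$ satisfies $|a|\to\sqrt T+3\delta$.

\paragraph{Preparation of the vectors.}
If $\Phi(v_l)\ge T$ for some $l$, we are done. Otherwise, for every $l$,
\begin{equation}
\sum_{k:\ \ip{v_k}{v_l}^2>T/s}\ip{v_k}{v_l}^2<T ,
\label{heavy}
\end{equation}
because this sum has fewer than $s$ terms.

Start from $A=\{1,\dots,n\}$. As long as some $l\in A$ has $\sum_{k\in A}\ip{v_k}{v_l}^2<(1-\eta)|A|/M$, delete it. Put $Q(A)=\sum_{k,l\in A}\ip{v_k}{v_l}^2$. Initially $Q=\|\sum_lv_lv_l^{\rm T}\|^2\ge n^2/M$, which is Welch's bound. Each deletion lowers $Q$ by at most $2(1-\eta)|A|/M$. The final set therefore satisfies
\[
\frac{\eta n^2}{2M}\le Q(A)\le T|A|+\frac Ts|A|^2 ,
\]
where the upper bound follows from (\ref{heavy}). Since $n/M\to\infty$, this gives
\begin{equation}
|A|\ge cn/\sqrt L\ge cMe^L/\sqrt L .
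\label{sizeA}
\end{equation}

Let $\Omega=A\times\{+,-\}$ and $v_{(l,\pm)}=\pm v_l$. Let $\omega_0$ be the uniform distribution on $\Omega$. For weights $\omega\ge0$ on $\Omega$, write
\[
\omega[f]=\sum_u\omega(u)f(u),\qquad \Sigma(\omega)=\sum_u\omega(u)v_uv_u^{\rm T}.
\]
For $u,w\in\Omega$, define
\[
\Gamma(w,u)=[\ip{v_w}{v_u}]_\mu,\qquad f_u(w)=\bigl[\sqrt{s/T}\,\ip{v_w}{v_u}\bigr]_1 .
\]
By symmetry $\omega_0[f_u]=0$. The stopping rule for the deletions, together with (\ref{heavy}) and (\ref{sizeA}), gives
\begin{equation}
\frac Ts\,\omega_0[f_u^2]\ge\frac{1-\eta}M-\frac T{|A|}=\frac{1-\eta-o(1)}M .
\label{initialvar}
\end{equation}
Let $\mathcal F$ consist of the constant function $1$ and all the functions $f_u$ and $f_u^2$.

\paragraph{One run of the algorithm.}
For each time $\tau\le s$ we keep weights $\omega^\tau_j$, $0\le j<\tau$, starting from $\omega^\tau_0=\omega_0$. They will be used for the draw at time $\tau$. Put $g_0=0$. For $j=1,\dots,s$, do the following.
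\begin{enumerate}
\item If $|\omega^\tau_{j-1}[f]-\omega_0[f]|>L^{-2}$ for some $\tau\ge j$ and $f\in\mathcal F$, stop.
\item If $\|\Sigma(\omega^\tau_{j-1})\|_{\rm op}>2T/s$ for some $\tau\ge j$, record a top unit eigenvector of this matrix and stop.
\item Draw $I_j$ from the distribution $\pi_j$ proportional to $\omega^j_{j-1}$. Put
\[
\xi_j=v_{I_j}-\sum_w\pi_j(w)v_w,\qquad g_j=g_{j-1}+b_j\xi_j .
\]
\item Put $\zeta_j(u)=\Gamma(I_j,u)-\pi_j[\Gamma(\cdot,u)]$, and let $V_j(u)$ be the variance of $\Gamma(\cdot,u)$ under $\pi_j$. For $\tau>j$, set
\[
\omega^\tau_j(u)=\omega^\tau_{j-1}(u)\bigl(1+H^\tau_j(u)\zeta_j(u)\bigr),\qquad
H^\tau_j(u)=\begin{cases}c_\tau b_j/V_j(u)&\text{if }\omega^\tau_{j-1}(u)\le\mu/s,\\0&\text{otherwise.}\end{cases}
\]
\end{enumerate}
After a stop, all weights and $g_j$ keep their values. Then $g_j$ and each $\omega^\tau_j(u)$ are martingales in $j$, and $\E|g_j|^2\le1+o(1)$. The run succeeds if a recorded eigenvector, or the vector $g_s/|g_s|$, has $\Phi\ge T$. We show that this has probability at least $c/s$. The lemma then follows from $O(ns)$ independent runs.

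\paragraph{Bounds that hold throughout a run.}
Suppose that both tests are passed at time $j$. The function $\sqrt{T/s}\,f_u$ is a $1$-Lipschitz function of $\Gamma(\cdot,u)$. Test 1 and (\ref{initialvar}) therefore give
\begin{equation}
V_j(u)\ge\frac Ts\,{\rm Var}_{\pi_j}f_u\ge\frac{1-\eta-o(1)}M-\frac C{sL^2}\ge\frac{1-2\eta}M .
\label{variance}
\end{equation}
Hence $0\le H^\tau_j\le CM/s\le CL$ and $|H^\tau_j\zeta_j|\le C/L$. By (\ref{sizeA}), the initial weights are below $\mu/s$. All weights thus stay in $(0,2\mu/s]$. Moreover $\pi_j\le2\omega^j_{j-1}$, so
\begin{equation}
\max_u\pi_j(u)\le4\mu/s,\qquad\|\Sigma(\pi_j)\|_{\rm op}\le4T/s .
\label{pi}
\end{equation}

If $\omega$ passes test 1, then $g^{\rm T}\Sigma(\omega)g$ is a combination of the numbers $\ip g{v_l}^2$ with coefficients in $[0,2/s]$ and of total mass at most $2$. It is therefore at most $2\Phi(g)/s$. So a stop at test 2 is always a success.

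We may thus assume that the run does not stop at time $1$. Every weight vector that occurs is then within a factor $1+C/L$ of one that passed both tests. Even after a stop, we have
\begin{equation}
\omega^\tau_j[1]\le3,\qquad\|\Sigma(\omega^\tau_j)\|_{\rm op}\le3T/s .
\label{always}
\end{equation}

\paragraph{A stop at test 1 is unlikely.}
Fix $\tau$ and $f\in\mathcal F$. Before a stop, the increment of the martingale $\omega^\tau_j[f]$ is $F(I_j)-\pi_j[F]$, where
\[
F(w)=\sum_u\omega(u)h(u)\Gamma(w,u),\qquad\omega=\omega^\tau_{j-1},\qquad h=fH^\tau_j,\qquad|h|\le CL .
\]
The Cauchy--Schwarz inequality and (\ref{always}) give $|F|\le CL/\sqrt s$.

To bound the variance, put $y=\sum_u\omega(u)h(u)v_u$. Then $|y|^2\le\|\Sigma(\omega)\|_{\rm op}\,\omega[h^2]\le CL^2/s$. By (\ref{heavy}),
\[
|F(w)-\ip{v_w}y|\le\frac{2\mu}s\,CL\sum_{u:\ |\ip{v_w}{v_u}|>\mu}|\ip{v_w}{v_u}|\le\frac{2\mu}s\,CL\,\frac{2T}\mu\le\frac{CL}s .
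\]
Together with (\ref{pi}), this yields
\[
\pi_j[F^2]\le2y^{\rm T}\Sigma(\pi_j)y+CL^2/s^2\le CL^2/s^2 .
\]

We use Freedman's inequality \cite{Freedman}. If a martingale has increments bounded by $R$, and its conditional variances sum to at most $V$, then it ever deviates from its initial value by $x$ with probability at most $2\exp\{-x^2/(2V+2Rx)\}$. Here $R=CL/\sqrt s$, $V=CL^2/s$ and $x=L^{-2}$. The bound is at most
\[
2\exp\{-c\min(s/L^6,\sqrt s/L^3)\}\le2\exp(-cM^{3/20}).
\]
There are at most $s(4n+1)=\exp O(M^{1/10})$ pairs $(\tau,f)$. So the run stops at test 1 with probability $o(1)$.

\paragraph{Little weight reaches the cap $\mu/s$.}
Fix $u$ and $\tau$, and put $\Lambda_j=\omega^\tau_j(u)/\omega_0(u)$. For $|x|\le C/L$,
\[
(1+x)^{1+\eta}\le1+(1+\eta)x+\tfrac12(1+o(1))\eta(1+\eta)x^2 .
\]
By (\ref{variance}), the conditional variance of $H^\tau_j(u)\zeta_j(u)$ is at most $c_\tau^2b_j^2M/(1-2\eta)$. These bounds sum over $j<\tau$ to at most $2(1-2\eta)L$. Hence
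\[
\E\Lambda_j^{1+\eta}\le\exp\{(1+o(1))\eta(1+\eta)(1-2\eta)L\}\le e^{\eta(1-\eta)L}.
\]
By (\ref{sizeA}), the inequality $\omega^\tau_j(u)>\mu/s$ implies $\Lambda_j>2|A|\mu/s\ge e^{L-o(L)}$. It follows that
\begin{equation}
\E\sum_u\omega^\tau_j(u)\,\mathbf 1\{\omega^\tau_j(u)>\mu/s\}\le e^{-\eta^2L+o(L)}=o(1).
\label{cap}
\end{equation}

\paragraph{The selected vectors are correlated with $g_s$.}
Let $q$ be the probability that the run stops at either test. Put $z^\tau_j=\sum_u\omega^\tau_j(u)v_u$. This is a martingale, and $|z^\tau_j|\le C/\sqrt s$ by (\ref{always}).

Both $[x]_\mu$ and $x-[x]_\mu$ are non-decreasing in $x$, so their covariance under any distribution is non-negative. Consequently, if the draw at time $j$ takes place, the conditional expectation of $\zeta_j(u)\ip{v_u}{\xi_j}$ is at least $V_j(u)$. We sum the products of the increments of the two martingales $z^\tau_j$ and $g_j$ and obtain
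\begin{align}
\E\ip{z^\tau_{\tau-1}}{g_{\tau-1}}
&\ge c_\tau\sum_{j<\tau}b_j^2\;\E\Bigl[\mathbf 1\{I_j\text{ is drawn}\}\sum_u\omega^\tau_{j-1}(u)\,\mathbf 1\{\omega^\tau_{j-1}(u)\le\mu/s\}\Bigr]\nonumber\\
&\ge c_\tau B_\tau\,(1-3q-o(1)).
\label{gain}
\end{align}
The last line uses $\E\,\omega^\tau_{j-1}[1]=1$, (\ref{always}) and (\ref{cap}).

Put $U_\tau=\ip{v_{I_\tau}}{g_s}$ if $I_\tau$ is drawn, and $U_\tau=0$ otherwise. We split
\[
g_s=g_{\tau-1}+b_\tau\xi_\tau+(g_s-g_\tau)
\]
and estimate the three contributions to $\E U_\tau$.
\begin{itemize}
\item When $I_\tau$ is drawn, the conditional mean of $v_{I_\tau}$ is $(1+O(L^{-2}))z^\tau_{\tau-1}$. By the Cauchy--Schwarz inequality, the first contribution differs from the left side of (\ref{gain}) by at most $C(L^{-2}+\sqrt q)/\sqrt s$.
\item That conditional mean has squared norm at most $4T/s$, by (\ref{pi}). So the second contribution is at least $b_\tau(1-q)(1-4T/s)$.
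\item The third contribution is zero, by the martingale property.
\end{itemize}
Therefore
\begin{equation}
\E U_\tau\ge a_\tau-\frac{C\sqrt q+o(1)}{\sqrt s},\qquad \E U_\tau^2\le\frac Cs .
\label{U}
\end{equation}
For the second inequality, note that the middle part of $U_\tau$ is at most $2b_\tau$ in absolute value. By (\ref{pi}), each of the other two parts has second moment at most $(4T/s)\sum_jb_j^2$.

It remains to discard repeated vectors. By (\ref{pi}), the probability that $I_\tau$ has the same index in $A$ as an earlier draw is at most $8\mu$. Let $U'_\tau$ be zero in that case and $U_\tau$ otherwise. By the second moment bound, this changes the mean by at most $C\sqrt{\mu/s}$, so the first inequality of (\ref{U}) also holds for $U'_\tau$. Since $\sum_\tau(U'_\tau)^2\le\Phi(g_s)$, the Cauchy--Schwarz inequality gives
\[
\E\sqrt{\Phi(g_s)}\ge\frac1{|a|}\sum_\tau a_\tau\,\E U'_\tau\ge\sqrt T+3\delta-C_1\sqrt q-o(1)
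\]
for a constant $C_1$.

If $C_1\sqrt q\ge\delta$, the run stops at test 2, and hence succeeds, with probability at least $q-o(1)\ge c$. Otherwise, $\E|g_s|\le1+o(1)$ gives
\[
\E\bigl[\sqrt{\Phi(g_s)}-\sqrt T\,|g_s|\bigr]\ge\delta .
\]
We also have $\E\,\Phi(g_s)\le s\,\E|g_s|^2\le2s$. One more use of the Cauchy--Schwarz inequality gives
\[
\Pr\{\Phi(g_s)>T|g_s|^2\}\ge\frac{\delta^2}{2s}.
\]
In both cases a run succeeds with probability at least $c/s$. This proves Lemma \ref{core} and completes the proof of Theorem \ref{main}.\qed

\begin{thebibliography}{99}
\bibitem{OF} B. A. Olshausen and D. J. Field, Vision Res. {\bf 37} (1997) 3311.
\bibitem{KSVD} M. Aharon, M. Elad and A. Bruckstein, IEEE Trans. Signal Process. {\bf 54} (2006) 4311.
\bibitem{Tillmann} A. M. Tillmann, IEEE Signal Process. Lett. {\bf 22} (2015) 45.
\bibitem{SK} A. Sakata and Y. Kabashima, {\em Statistical mechanics of dictionary learning}, arXiv:1203.6178.
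\bibitem{KKMSZ} Y. Kabashima, F. Krzakala, M. M\'ezard, A. Sakata and L. Zdeborov\'a, {\em Phase transitions and sample complexity in Bayes-optimal matrix factorization}, arXiv:1402.1298.
\bibitem{MKMZ} A. Maillard, F. Krzakala, M. M\'ezard and L. Zdeborov\'a, J. Stat. Mech. (2022) 083301.
\bibitem{BM} J. Barbier and N. Macris, {\em Statistical limits of dictionary learning: random matrix theory and the spectral replica method}, arXiv:2109.06610.
\bibitem{NOOK} Y. Nakanishi-Ohno, T. Obuchi, M. Okada and Y. Kabashima, {\em Sparse approximation based on a random overcomplete basis}, arXiv:1510.02189.
\bibitem{VST} R. Venkataramanan, T. Sarkar and S. Tatikonda, IEEE Trans. Inf. Theory {\bf 60} (2014) 3265.
\bibitem{STW} M. Sitharam, M. Tarifi and M. Wang, {\em An incidence geometry approach to dictionary learning}, arXiv:1402.7344.
\bibitem{BT} A. Bhaskara and W. M. Tai, {\em Approximate guarantees for dictionary learning}, COLT 2019, arXiv:1905.12091.
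\bibitem{Harrow} A. W. Harrow, {\em The church of the symmetric subspace}, arXiv:1308.6595.
\bibitem{BCT} J. D. Blanchard, C. Cartis and J. Tanner, SIAM Rev. {\bf 53} (2011) 105.
\bibitem{BaT} B. Bah and J. Tanner, {\em Bounds of restricted isometry constants in extreme asymptotics: formulae for Gaussian matrices}, arXiv:1207.4883.
\bibitem{BoT} J. Bourgain and L. Tzafriri, Israel J. Math. {\bf 57} (1987) 137.
\bibitem{Youssef} P. Youssef, {\em A note on column subset selection}, arXiv:1212.0976.
\bibitem{GL} D. Gamarnik and Q. Li, Ann. Statist. {\bf 46} (2018) 2511.
\bibitem{JB} A. Joseph and A. R. Barron, IEEE Trans. Inf. Theory {\bf 60} (2014) 919.
\bibitem{Freedman} D. A. Freedman, Ann. Probab. {\bf 3} (1975) 100.
\end{thebibliography}

\end{document}
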